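# A Short Convergence Proof for the Two-Step Modulus-Based Method for Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Wang and Wang proved that the two-step modulus-based matrix splitting method converges for horizontal linear complementarity problems with $H_+$-matrices, assuming $H$-compatible splittings, a lower bound on the parameter matrix and a spectral radius condition. We give a short proof of their theorem that uses only the triangle inequality, the Neumann series and Banach's fixed point theorem. It also establishes that the solution exists, and it needs only positive diagonals in place of the $H_+$ assumptions. Their theorem for positive definite matrices is recovered as well.

*2010 Mathematics Subject Classification.* 65F10, 90C33.

*Keywords.* Horizontal linear complementarity problem; modulus-based method; weighted maximum norm.

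## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0.$$

The case $B=I$ is the linear complementarity problem (LCP) [1].

Modulus-based matrix splitting methods for the LCP are due to Bai [2]. Zhang [3] introduced a two-step version, which Ke and Ma [4] analyzed further. Mezzadri and Galligani [5] carried the one-step method over to the HLCP, and Zheng and Vong [6] widened its convergence conditions. Two-step methods for the HLCP were given by Jia, Wang and Wang [7] and by Zheng and Vong [8].

Our subject is the main convergence theorem of [7], Theorem 4.3. Its proof there assumes that a solution exists and majorizes the error by means of the $H$-matrix inequality $|M^{-1}|\le\langle M\rangle^{-1}$. It then takes a Perron vector of a perturbed matrix and applies a spectral radius criterion to a product of two majorants. Another standard route bounds such majorants by Hu's estimate for strictly diagonally dominant matrices [9], after a diagonal scaling if necessary. It is used in [7, Corollary 4.4] and, as we recall, in [6, 8], whose full texts were not available to us. Recent proofs for related iterations [10, 11] obtain solvability together with convergence, but they too pass through the inverse of a comparison matrix and a theorem on $M$-matrix splittings.

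In this paper we dispense with the majorants. We keep only the diagonal on the left side of each half-step and bound the old and the new error by the larger of their weighted maximum norms. One chain of inequalities then shows that the half-step is well defined and is a contraction, in a norm independent of the splitting. No estimate of an inverse, no theorem on $M$- or $H$-matrices and no Perron–Frobenius theory is needed.

The ingredients have precedents. Bounding old and new errors together in a weighted maximum norm is a device from asynchronous iteration [12, 13], and Lemma 2.2 below is a qualitative relative of Hu's estimate. Weights from a Neumann series are combined with Banach's theorem in [11, Section 5], for projected SOR applied to the LCP. The use of one positive vector for both half-steps, and the entrywise estimates (7) and (8) in a different arrangement, are already in [7]. Our contribution is the shorter argument assembled from these pieces.

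Section 2 fixes notation and proves two lemmas. Section 3 describes the method. Section 4 proves both convergence theorems of [7] and a corollary for relaxation methods, which Section 5 applies to a test problem.

## 2. Preliminary results

Absolute values and inequalities are entrywise, $\rho$ denotes the spectral radius, and $e=(1,\dots,1)^T$. For a square matrix $X$ we write

$$X=D_X-E_X=D_X-L_X-U_X,$$

where $D_X$ is diagonal and $L_X,U_X$ are strictly lower and strictly upper triangular. We use the following terms.

- The comparison matrix of $X$ is $\langle X\rangle=|D_X|-|E_X|$.
- $X$ is an $M$-matrix if it is nonsingular, $E_X\ge0$ and $X^{-1}\ge0$.
- $X$ is an $H_+$-matrix if its diagonal is positive and $\langle X\rangle$ is an $M$-matrix.
- A splitting $X=M-N$ is $H$-compatible if $\langle X\rangle=\langle M\rangle-|N|$.

For a vector $v>0$ put $\|x\|_v=\max_i|x_i|/v_i$. Thus $\|x\|_v\le r$ means $|x|\le rv$.

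Throughout, $\gamma>0$, $\Omega$ is a positive diagonal matrix, and

$$C=B\Omega.$$

The first lemma is the modulus reformulation of [5].

**Lemma 2.1.** *The substitution*

$$z=\frac1\gamma(|x|+x),\qquad w=\frac1\gamma\Omega(|x|-x)\tag{1}$$

*maps the solutions of*

$$(A+C)x=(C-A)|x|+\gamma q\tag{2}$$

*bijectively onto the solutions of HLCP$(A,B,q)$.*

*Proof.* Formula (1) says that $\gamma z/2$ and $\gamma\Omega^{-1}w/2$ are the positive and negative parts of $x$. It is therefore a bijection from $\mathbb R^n$ onto the pairs with $z,w\ge0$ and $z^Tw=0$. Under this bijection, $\gamma(Az-Bw)=(A+C)x-(C-A)|x|$. □

**Lemma 2.2.** *Let $M,P\in\mathbb R^{n\times n}$ with $P\ge0$, and let $v>0$ satisfy*

$$(|E_M|+P)v<D_Mv.\tag{3}$$

*Then $M$ is nonsingular, and there is $\kappa\in(0,1)$ such that, for all $u,d\in\mathbb R^n$,*

$$|Mu|\le P|d|\quad\Longrightarrow\quad\|u\|_v\le\kappa\|d\|_v.$$

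*Proof.* By (3), the diagonal of $M$ is positive and $(|E_M|+P)v\le\kappa D_Mv$ for some $\kappa\in(0,1)$. Suppose $|Mu|\le P|d|$, and put $r=\max\{\|u\|_v,\|d\|_v\}$. Then

$$D_M|u|=|E_Mu+Mu|\le|E_M||u|+P|d|\le r(|E_M|+P)v\le\kappa rD_Mv,$$

so $\|u\|_v\le\kappa r$. This excludes $\|u\|_v>\|d\|_v$, and hence $r=\|d\|_v$. Taking $d=0$ shows that $Mu=0$ forces $u=0$. □

## 3. The two-step modulus-based iteration

Take splittings $A=M_A'-N_A'=M_A''-N_A''$ and $B=M_B'-N_B'=M_B''-N_B''$. A formula written without primes applies to each of the two choices. Set

$$M=M_A+M_B\Omega,\qquad N=N_A+N_B\Omega.$$

**Method 3.1** ([7, Method 3.2], without the stopping test). Choose $x^{(0)}\in\mathbb R^n$. For $k=0,1,2,\dots$, solve

$$\begin{cases}M'x^{(k+\frac12)}=N'x^{(k)}+(C-A)|x^{(k)}|+\gamma q,\\[2pt] M''x^{(k+1)}=N''x^{(k+\frac12)}+(C-A)|x^{(k+\frac12)}|+\gamma q,\end{cases}$$

and obtain $(z^{(k)},w^{(k)})$ from $x^{(k)}$ by (1).

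We call the method *globally convergent* if $M'$ and $M''$ are nonsingular, HLCP$(A,B,q)$ has exactly one solution, and $(z^{(k)},w^{(k)})$ tends to that solution for every $x^{(0)}$.

When $M$ is nonsingular, a half-step is the map $F(x)=M^{-1}\big(Nx+(C-A)|x|+\gamma q\big)$, and

$$M\big(F(x)-F(y)\big)=N(x-y)+(C-A)(|x|-|y|).\tag{4}$$

**Lemma 3.2.** *Let $M',M''$ be nonsingular. If $F',F''$ have Lipschitz constants $\kappa',\kappa''$ in a common norm and $\kappa'\kappa''<1$, then Method 3.1 is globally convergent.*

*Proof.* Since $M-N=A+C$, the fixed points of either map are exactly the solutions of (2). At least one of the maps is a contraction, so by Banach's theorem (2) has exactly one solution $x^*$. Both maps fix $x^*$, whence

$$\|x^{(k)}-x^*\|\le(\kappa'\kappa'')^k\|x^{(0)}-x^*\|.$$

Now apply Lemma 2.1 and the continuity of (1). □

**Remark 3.3.** Put $S=A+C$. The two-step modulus-based AOR (TMAOR) method of [7] has

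$$M'=\frac1\alpha(D_S-\beta L_S),\qquad N'=\frac1\alpha\big((1-\alpha)D_S+(\alpha-\beta)L_S+\alpha U_S\big).\tag{5}$$

Exchanging $L_S$ and $U_S$ gives $M''$ and $N''$. The SOR version is the case $\beta=\alpha$.

## 4. Convergence theorems

The two subsections are independent. The main theorem is in the second.

### 4.1. The positive definite case

In [7, Theorem 4.1], positive definiteness serves only to make $M'$ and $M''$ nonsingular, so we assume just that. The estimate below is the one in [7], and Lemma 3.2 adds the existence of the solution. As in that proof, the vector norm must satisfy $\big\||x|-|y|\big\|\le\|x-y\|$, which every $p$-norm does. Matrices carry the induced norm.

**Theorem 4.1.** *Let $M',M''$ be nonsingular, and for each half-step put*

$$\kappa=2\|M^{-1}N_A\|+2\|M^{-1}N_B\Omega\|+\|M^{-1}(M_B\Omega-M_A)\|.$$

*If $\kappa'\kappa''<1$, then Method 3.1 is globally convergent.*

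*Proof.* Insert $N=N_A+N_B\Omega$ and $C-A=N_A-N_B\Omega+(M_B\Omega-M_A)$ into (4). The triangle inequality shows that $F$ has Lipschitz constant $\kappa$, and Lemma 3.2 applies. □

### 4.2. The $H_+$-matrix case

**Theorem 4.2.** *Let $A$ and $B$ have positive diagonals, as is the case for $H_+$-matrices. Let all four splittings be $H$-compatible, and let $\Omega\ge D_AD_B^{-1}$. Put*

$$T=D_A^{-1}(|E_A|+|E_C|),\qquad T_\varepsilon=T+\varepsilon ee^T.$$

*If $\rho(T_\varepsilon)<1$ for some $\varepsilon\ge0$, then Method 3.1 is globally convergent.*

*Proof.* The series $v=\sum_{j\ge0}T_\varepsilon^je$ converges, and its sum satisfies $v\ge e$ and $Tv\le T_\varepsilon v=v-e<v$.

Consider either half-step. The $i$-th diagonal entries $s$ of $M_A$ and $t$ of $N_A$ satisfy $s-t=|s|-|t|=a_{ii}>0$. Hence $s>0$, since $t<s\le0$ would give $|t|>|s|$. So $H$-compatibility reads

$$|E_{M_A}|+|N_A|=D_{M_A}-D_A+|E_A|.\tag{6}$$

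Add to this the same identity for $B$, multiplied on the right by $\Omega$. The triangle inequality gives

$$|E_M|+|N|\le D_M-D_A-D_C+D_AT.\tag{7}$$

Since $D_C=D_B\Omega\ge D_A$, we also have

$$|C-A|\le D_C-D_A+D_AT.\tag{8}$$

Put $P=|N|+|C-A|$. Adding (7) and (8) and applying the result to $v$ yields

$$(|E_M|+P)v\le D_Mv-2D_A(v-Tv)<D_Mv.$$

By Lemma 2.2, $M$ is nonsingular. By (4), $|M(F(x)-F(y))|\le P|x-y|$, so the same lemma shows that $F$ is a contraction in $\|\cdot\|_v$. The vector $v$ is the same for both half-steps, and Lemma 3.2 completes the proof. □

**Remark 4.3.** Theorem 4.3 of [7] assumes in addition that $A$, $B$, $M'$ and $M''$ are $H_+$-matrices, and it concludes that $z^{(k)}$ converges to the $z$-part of the unique solution. It is therefore contained in Theorem 4.2.

For the TMAOR method, condition (3) can be evaluated exactly, and no lower bound on $\Omega$ has to be imposed separately.

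**Corollary 4.4.** *Let $A$ and $B$ have positive diagonals, and let $W$ be the entrywise minimum of $\langle A\rangle$ and $\langle C\rangle$. Let $\alpha>0$, $0\le\beta\le\alpha$ and $\theta=\max\{0,1-1/\alpha\}$. If some $v>0$ satisfies*

$$Wv>\theta(D_A+D_C)v,\tag{9}$$

*then the TMAOR method is globally convergent. Such a vector exists when $\alpha\le1$ and $W$ is an $M$-matrix.*

*Proof.* By (5), both half-steps satisfy

$$D_M-|E_M|-|N|=\frac{1-|1-\alpha|}{\alpha}D_S-|E_S|=\langle S\rangle-2\theta D_S.$$

Use $a+c-|c-a|=2\min\{a,c\}$ on the diagonal and $|a+c|+|c-a|=2\max\{|a|,|c|\}$ off it. This gives $\langle S\rangle-|C-A|=2W$. With $P=|N|+|C-A|$ we obtain

$$D_M-|E_M|-P=2(W-\theta D_S).$$

Thus (9) is (3), and we conclude as in the last paragraph of the proof of Theorem 4.2. For the final assertion, note that $\theta=0$ and take $v=W^{-1}e>0$. □

The case $v=e$, $0<\beta=\alpha<1$ contains [7, Corollary 4.4], which also requires $D_C-D_A$ to have diagonal entries of one sign.

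## 5. A test example

The hypotheses can be checked by hand for the first test problem of [7], which comes from [5].

**Example 5.1.** Let $J=\operatorname{tridiag}(1,0,1)\in\mathbb R^{m\times m}$, $n=m^2$, and

$$A=4I-I\otimes J-J\otimes I,\qquad B=8I-I\otimes J,\qquad \Omega=\tfrac12I.$$

Put $c=\cos\frac{\pi}{m+1}$, $p=\big(\sin\frac{j\pi}{m+1}\big)_{j=1}^m$ and $v=p\otimes p>0$. Then $Jp=2cp$ and $W=A$, so

$$Tv=\tfrac54c\,v,\qquad Wv=4(1-c)v,\qquad D_A+D_C=8I.$$

For $m\ge4$ we have $\frac54c>1$, so the spectral radius hypothesis of Theorem 4.2 fails. Corollary 4.4 still applies: the TMAOR method is globally convergent for every $m$ and $q$ whenever

$$0<\alpha<\frac{2}{1+c},\qquad 0\le\beta\le\alpha.$$

## References

[1] R. W. Cottle, J.-S. Pang, R. E. Stone, The Linear Complementarity Problem, SIAM, Philadelphia (2009).

[2] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl., 17 (2010) 917–933.

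[3] L.-L. Zhang, Two-step modulus-based matrix splitting iteration method for linear complementarity problems, Numer. Algor., 57 (2011) 83–99.

[4] Y.-F. Ke, C.-F. Ma, On the convergence analysis of two-step modulus-based matrix splitting iteration method for linear complementarity problems, Appl. Math. Comput., 243 (2014) 413–418.

[5] F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, Numer. Algor., 83 (2020) 201–219.

[6] H. Zheng, S. Vong, On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices, Appl. Math. Comput., 369 (2020) 124890.

[7] L. Jia, X. Wang, X.-S. Wang, Two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems, Filomat, 34:7 (2020) 2171–2184.

[8] H. Zheng, S. Vong, A two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems, Numer. Algor., 86 (2021) 1791–1810.

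[9] J.-G. Hu, Estimates of $\|B^{-1}A\|_\infty$ and their applications, Math. Numer. Sin., 4 (1982) 272–282.

[10] T. Luo, J. Liu, C. Chen, L. Chen, C. Ma, A generalization of the Gauss-Seidel iteration method for generalized absolute value equations, arXiv:2505.01293 (2025).

[11] A. K. S. Sengar, B. Kumar, Deepmala, Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems, arXiv:2612.14507 (2026).

[12] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl., 2 (1969) 199–222.

[13] G. M. Baudet, Asynchronous iterative methods for multiprocessors, J. ACM, 25 (1978) 226–244.
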